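\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Leave-Out Regressions Linearize Invariant Learning\\ with Blockwise Independent Spurious Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding predictors whose relation to a response is invariant across environments is NP-hard even in linear models. We replace the search over subsets by one convex program when the spurious predictors form unknown blocks of size at most $r$ that are independent given the response and the invariant predictors. The program uses two environments and only the regressions that omit at most $r$ of the $p$ predictors. For $r=1$ these are $p+1$ regressions per environment.
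We assume bounded density ratios and continuous spurious predictors, but no functional form, sparsity or faithfulness. Starting from any such model, perturb the association of each spurious predictor with the response, in one environment, by a Gaussian process of full support and arbitrarily small scale. The population program then returns the largest invariant set almost surely.
Under a random perturbation on a polynomially fine grid, regressions of inverse-polynomial accuracy suffice. In that setting their number, $(1+o(1))\binom pr$ for fixed $r$, is optimal among methods based on subset regressions of the response.
In the Gaussian linear model with $r=1$ and a common graph, one linear system recovers the invariant set for almost every value of the spurious coefficients in one environment, whatever the other parameters are. Handling every value is NP-hard.
\end{abstract}

\section{Introduction}

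Many studies record the same variables at several sites or under several conditions. Some predictors keep their relation to the response from one environment to the next, and others do not. A prediction rule that is meant to transfer should rely on the first kind, and the data must tell us which predictors these are.

Consider a disease recorded in two hospitals. Risk factors act on it in the same way in both, although the patient populations differ. Laboratory readouts respond to the disease, are also affected by the risk factors, and depend on local equipment. A regression that contains one such readout can differ between the hospitals. So can a regression that misses one risk factor. It may therefore happen that exactly one of the $2^p$ subsets passes a test of invariance, and the failure of any other subset does not say how to correct it.

This paper shows that the failed regressions can nevertheless determine the answer. Their differences between environments satisfy a linear relation, and the coefficients of that relation identify the spurious predictors.

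\subsection{Related work}

Peters, B\"uhlmann and Meinshausen \cite{icp} introduced invariant causal prediction, which tests subsets one at a time. Heinze-Deml et al.\ \cite{nicp} extended it to nonlinear models. The guarantees for the estimator of Fan et al.\ \cite{eills} and for its nonparametric counterpart \cite{fair} concern global solutions of combinatorial problems. Those for Bayesian invariant prediction \cite{bip} concern a posterior over all subsets. Variable-wise nonconvex programs \cite{wvm}, greedy search \cite{fasticp} and mixed-integer programming \cite{mip} reduce the cost in practice.

Gu et al.\ \cite{limits} proved that the linear problem is NP-hard with two environments, so an efficient method needs some structure. Their own estimator uses linear regressions on small subsets and requires an additional identification condition. The causal Dantzig \cite{dantzig} and NegDRO \cite{negdro} are efficient for linear systems under additive interventions. Montagna \cite{montagna} identifies nonlinear causal graphs from a constant number of environments that differ in their noise distributions. In these last three works, the structural functions linking the response to its effects do not change.

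Zhang, Shen and Zhang \cite{beir} proposed to model the spurious predictors and to treat their heterogeneity as evidence. In their Gaussian linear model the invariant predictors are independent. The spurious predictors are independent given the response and the invariant predictors, and all their coefficients may change. For tractability, their method \texttt{BEIR} fits a working model that omits the dependence of spurious on invariant predictors. They name richer dependence and nonlinear mechanisms as open directions. Their model suggests the question we study: \emph{does conditional independence among the spurious predictors by itself remove the need to search over subsets?}

\subsection{Our approach: linear relations among regressions}

The answer is yes for generic heterogeneity, with no parametric model, and no in the worst case. Our method, \textbf{L}eave-\textbf{O}ut \textbf{I}nvariant \textbf{R}egression (\texttt{LOIR}), also allows conditionally independent blocks of size at most $r$. It fits the regressions that omit at most $r$ predictors and then solves one convex program. We prove the following.

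\begin{enumerate}
\item \emph{Exactness.} Take any model with bounded density ratios and continuous spurious predictors, and perturb each spurious association in one environment by a Gaussian process of full support. With exact regressions, \texttt{LOIR} almost surely returns the largest invariant set. If $r$ is chosen too small, it still never selects a spurious predictor (Theorem~\ref{thm:exact}).
\item \emph{Stability.} If the perturbation has amplitude $\lambda$ and random signs on a polynomially fine grid, regressions with error of order $\lambda p^{-3/2}$ suffice (Theorem~\ref{thm:stable}).
\item \emph{Optimality.} In the same setting, a method that sees the distributions only through subset regressions of the response needs about $\binom pr$ of them (Theorem~\ref{thm:lower}). For fixed $r$, \texttt{LOIR} attains this number up to a factor $1+o(1)$.
\item \emph{The linear case.} For Gaussian linear models with $r=1$ and a common graph, one linear system suffices for almost every value of the spurious coefficients in one environment and every value of the other parameters (Theorem~\ref{thm:linear}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method handles all values (Proposition~\ref{prop:hard}).
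\end{enumerate}

Thus the exponent in the number of regressions is the size of the largest dependent block. The numbers of invariant and of spurious predictors may both be proportional to $p$. We know of no earlier nonparametric guarantee from two environments that uses polynomially many regressions while allowing arbitrary changes in both the law of the causes and the mechanisms of the effects.

Several ingredients are borrowed. Additivity of log-likelihood ratios under conditional independence is classical, and Eastwood et al.\ \cite{eastwood} use it to combine stable and unstable features. Leave-one-covariate-out fits are a standard measure of variable importance \cite{loco}. Du and Xiang \cite{imp} use linear relations among environment-specific linear predictors when the response is intervened on. Perturbing a worst-case instance at random is the smoothed analysis of Spielman and Teng \cite{smoothed}.

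\subsection{Organization}

Section~\ref{sec:setup} describes the model and the perturbations. Section~\ref{sec:method} derives \texttt{LOIR}, and Section~\ref{sec:theory} gives its nonparametric guarantees and the lower bound. Section~\ref{sec:linear} treats the linear model, and Section~\ref{sec:discussion} concludes. All proofs are in the supplementary materials that follow.

\section{Problem Setup}\label{sec:setup}

\subsection{Invariant learning from a block factorization}

Let $P^{(e)}$ be the law of predictors $x=(x_1,\dots,x_p)$ and a response $y$ in environment $e\in\{1,2\}$. All variables take values in standard Borel spaces. For $U\subseteq[p]$, write $x_{-U}$ for the predictors outside $U$. A set $V$ is \emph{invariant} if the conditional law of $y$ given $x_V$ is the same in both environments.

We consider laws of the form
\begin{equation}\label{eq:model}
P^{(e)}(dx,dy)=P^{(e)}(dx_I)\,g(dy\mid x_I)\prod_{B\in\cB}Q^{(e)}_B(dx_B\mid y,x_I).
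\end{equation}
Here $I$ is the target invariant set, $S=[p]\setminus I$ is the \emph{spurious set}, and $\cB$ is a partition of $S$. The largest block size $r_0$ is the \emph{order} of the model. None of $I$, $\cB$, $g$ or $Q_B^{(e)}$ is known, and every factor except $g$ may change with $e$.

Every invariant set gives such a factorization with a single block, so the structural restriction lies only in the size of $r_0$. In a causal directed acyclic graph in which the mechanism of $y$ is unchanged, one may take $S$ to be the descendants of $y$. The blocks are then the connected components of the graph induced on $S$. The model of \cite{beir} has order one. Irrelevant predictors are counted in $I$.

\begin{assumption}\label{as:overlap}
There is a known probability measure $\nu=\nu_X\otimes\nu_Y$ with respect to which $P^{(1)}$ and $P^{(2)}$ have densities bounded above and away from zero.
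\end{assumption}

Assumption~\ref{as:overlap} makes regressions from the two environments comparable. The measure $\nu_X$ need not be a product. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and we take conditional densities of $y$ with respect to $\nu_Y$. Gaussian linear models generally violate the assumption and are treated separately in Section~\ref{sec:linear}.

\subsection{Heterogeneity of the spurious associations}

If $P^{(1)}=P^{(2)}$, every set is invariant, so some heterogeneity is needed. We start from an arbitrary \emph{base model} \eqref{eq:model} and perturb it. Fix a function $u(y)\in[-1,1]$ with standard deviation $s_u>0$ under $\nu_Y$. For bounded functions $h=(h_k)_{k\in S}$, the \emph{tilted model} replaces $Q_B^{(1)}$ by
\begin{equation}\label{eq:tilt}
Q_B^{h}(dx_B\mid y,x_I)\ \propto\ \exp\Big\{u(y)\sum_{k\in B}h_k(x_k)\Big\}\,Q_B^{(1)}(dx_B\mid y,x_I).
\end{equation}
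The tilt preserves Assumption~\ref{as:overlap}, the blocks, the mechanism $g$, the laws of $x_I$ and all of environment 2. It is the nonparametric analogue of changing the coefficient of $y$ in a Gaussian equation for $x_k$, which corresponds to linear $u$ and $h_k$. The tilt is a model for heterogeneity in the data. The method knows neither $u$ nor $h$ and never sees the base model.

\begin{remark}[Dependence on the invariant predictors]
The argument $x_I$ in $Q_B^{(e)}$ cannot simply be dropped. Let $x_1,\varepsilon,\xi$ be independent standard normal variables, and put
\[
y=bx_1+\varepsilon,\qquad x_2=ay-abx_1+\xi,\qquad 0<a<b.
\]
Fit the working model of \cite{beir} with known variances. Moving $x_2$ into the invariant set lowers the mean squared residual of $y$ by $a^2/(1+a^2)$. It raises that of $x_2$ by only $a^2/(1+b^2)$. The log posterior odds of $\{1,2\}$ against $\{1\}$ therefore grow linearly in the sample size, since the priors contribute only logarithmic terms. The strict inequality persists when the parameters vary slightly across environments. For small $b$ the example satisfies the domination condition in Assumption~4(iv) of \cite{beir}, so that condition does not secure selection consistency.
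\end{remark}

\section{Leave-Out Invariant Regression}\label{sec:method}

\subsection{A linear identity}

Let $\cC f=f-\int f\,d\nu_Y$ denote centering in $y$. This operator annihilates every function of $x$ alone. Define the \emph{leave-out contrast}
\[
F_U=\cC\log\frac{p^{(1)}(y\mid x_{-U})}{p^{(2)}(y\mid x_{-U})},\qquad U\subseteq[p].
\]
For a binary response, $F_U$ is the difference between the two log-odds functions times a fixed function of $y$. Two proportional densities are equal, so $F_U=0$ exactly when $[p]\setminus U$ is invariant.

\begin{proposition}[Linearization]\label{prop:identity}
Under \eqref{eq:model} and Assumption~\ref{as:overlap},
\begin{equation}\label{eq:identity}
F_\emptyset=\sum_{B\in\cB}(F_\emptyset-F_B).
\end{equation}
\end{proposition}

For order one, this says that the indicator vector of $S$ solves the linear equation $F_\emptyset=\sum_jz_j(F_\emptyset-F_{\{j\}})$. The difficulty is that other solutions may exist. The terms with $j\in I$ depend on the unrestricted laws of $x_I$, and they can imitate the terms with $j\in S$. Section~\ref{sec:theory} shows that generic heterogeneity rules this out.

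\subsection{The convex program}

Fix a level $r\ge1$. Give a weight $z_U$ to each set with $1\le|U|\le r$, and put
\[
m_j(z)=\sum_{U\ni j}z_U,\qquad R(z)=F_\emptyset-\sum_Uz_U(F_\emptyset-F_U).
\]
Let $\hat R$ be the same expression with estimated contrasts $\hat F_U$. For a tolerance $\tau\ge0$, solve
\begin{equation}\label{eq:program}
\min_z\ \sum_{j=1}^pm_j(z)\quad\text{subject to}\quad z\ge0,\quad \max_jm_j(z)\le1,\quad\|\hat R(z)\|\le\tau.
\end{equation}
This is a second-order cone program, and a linear program when $\tau=0$. Its input is the Gram matrix of $N_r=\sum_{i=0}^r\binom pi$ functions.

\begin{algorithm}[htbp]
\caption{\texttt{LOIR} at level $r$}
\begin{algorithmic}[1]
\State In each environment, estimate $p^{(e)}(y\mid x_{-U})$ for all $|U|\le r$, using any learner.
\State Form the contrasts $\hat F_U$ and solve \eqref{eq:program}. If it is infeasible, report this and stop.
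\State Return $\hat I=\{j:m_j(\hat z)<1/2\}$, where $\hat z$ is any minimizer.
\end{algorithmic}
\end{algorithm}

Once $\hat I=I$, estimating $g$ is an ordinary regression on the pooled data. Irrelevant predictors can then be removed by feature selection, as in the refinement step of \cite{beir}.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Exact recovery under generic heterogeneity}

\begin{assumption}\label{as:continuous}
Each $x_k$ with $k\in S$ takes values in $[0,1]$. Under the base law $P^{(1)}$, its conditional distribution given $(x_{-k},y)$ has a Lebesgue density.
\end{assumption}

The range $[0,1]$ is only a choice of scale. Nothing of this kind is asked of the response or of the invariant predictors.

\begin{theorem}[Exact recovery]\label{thm:exact}
Fix any base model satisfying Assumptions~\ref{as:overlap} and~\ref{as:continuous}. Let $h$ be a centered Gaussian element of $C([0,1])^S$ with full support. Almost surely, the contrasts of the tilted model have the following property for all real coefficients $(w_U)_{U\subseteq[p]}$:
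\begin{equation}\label{eq:rigid}
\sum_Uw_UF_U=0\quad\Longrightarrow\quad\sum_{U\not\ni k}w_U=0\ \text{ for every }k\in S.
\end{equation}
On this event, with exact contrasts and $\tau=0$:
\begin{enumerate}
\item[(i)] Every invariant set is contained in $I$.
\item[(ii)] At any level $r$, if \eqref{eq:program} is feasible, then $\hat I\subseteq I$.
\item[(iii)] If $r\ge r_0$, then \eqref{eq:program} is feasible and every minimizer has $m_j(\hat z)=\one\{j\in S\}$ for all $j$. In particular, $\hat I=I$.
\end{enumerate}
\end{theorem}

The base model may be unfaithful to its graph, and its changes may be arranged to cancel. Only the univariate functions $h_k$ are random. They may be smooth and of any positive scale. Part (ii) uses no bound on the blocks, so choosing $r$ too small cannot lead to the selection of a spurious predictor.

\subsection{Recovery from estimated regressions}

An almost sure statement gives no bound on the accuracy required of the regressions. We now give such a bound, uniformly over base models, for an explicit perturbation.

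\begin{assumption}\label{as:cells}
For each $k\in S$, the range of $x_k$ is divided into $M$ cells. For some $L\ge1$, every cell has probability at most $L/M$ under $\nu$ and under the base conditional law $P^{(1)}(\cdot\mid x_{-k},y)$.
\end{assumption}

If these laws have densities on $[0,1]$ bounded by $L$, then Assumption~\ref{as:cells} holds for every $M$. The \emph{grid tilt} of amplitude $\lambda$ sets $h_k=\lambda\omega_{ki}$ on cell $i$, where the $\omega_{ki}$ are independent uniform signs.

\begin{theorem}[Stable recovery]\label{thm:stable}
Fix any base model satisfying Assumptions~\ref{as:overlap} and~\ref{as:cells}, a level $r$, an amplitude $\lambda\in(0,1/2]$ and $\gamma\in(0,1)$. Suppose that
\[
M\ge\frac{10^5L^2p^4N_r}{s_u^2\gamma},\qquad\text{and put}\qquad\delta_0=\frac{\lambda s_u}{100\,p^{3/2}}.
\]
With probability at least $1-\gamma$ over the grid tilt, the following holds for every $\delta\in[0,\delta_0]$ and all estimates with $\max_{|U|\le r}\|\hat F_U-F_U\|\le\delta$. Take $\tau=2p\delta$. If \eqref{eq:program} is feasible, then $\hat I\subseteq I$. If $r\ge r_0$, then it is feasible and $\hat I=I$.
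\end{theorem}

The required accuracy does not involve the strength of the causes, the dependence among them, or the bounds in Assumption~\ref{as:overlap}. The sample size at which a learner reaches that accuracy does depend on the model and on those bounds, and it can be exponential in $p$. Theorem~\ref{thm:stable} is thus a reduction of invariant learning to supervised learning, of polynomial size for fixed $r$.

\subsection{The number of regressions is optimal}

A \emph{regression query} names a set $U$ and receives the two functions $p^{(e)}(y\mid x_{-U})$ without error. \texttt{LOIR} makes $N_r$ such queries, all chosen in advance.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le r<p$, $M\ge2$ and $\lambda\in(0,1/2]$. Let $y\in\{\pm1\}$ and $u(y)=y$. There is a reference measure $\nu$ with the following property. For every randomized algorithm that makes at most $Q$ adaptive regression queries, some base model of order $r$ satisfies Assumptions~\ref{as:overlap} and~\ref{as:cells} with $L=1$, and under the grid tilt
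\[
\Pr(\text{the algorithm returns }I)\le\frac{Q+1}{\binom pr}.
\]
\end{theorem}

For fixed $r$, we have $N_r=(1+O(1/p))\binom pr$. Theorems~\ref{thm:stable} and~\ref{thm:lower} therefore determine, to first order, the number of queries needed to succeed with probability tending to one. The lower bound uses a single block. Any number of blocks can thus be found at essentially the worst-case cost of finding one.

\section{The Gaussian Linear Model}\label{sec:linear}

\subsection{Recovery by one linear system}

We return to the model of \cite{beir} and allow the invariant predictors to be dependent. In environment $e$, let $x_I$ be Gaussian with any mean and any covariance $\Gamma^{(e)}\succ0$, and let
\begin{equation}\label{eq:linear}
y=\beta^Tx_I+\varepsilon,\qquad x_k=\mu_k^{(e)}+\alpha_k^{(e)}y+(\zeta_k^{(e)})^Tx_I+\xi_k,\quad k\in S.
\end{equation}
The noises are centered Gaussian variables, independent of each other and of $x_I$, with positive variances $\sigma_y^2$ and $(\sigma_k^{(e)})^2$. Entries of $\beta$ may vanish. Let $J^{(e)}$ be the set of $j\in I$ such that $\zeta^{(e)}_{kj}\ne0$ for some $k$.

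Let $\Omega^{(e)}$ be the precision matrix of $(y,x)$, with index $0$ for $y$. Define
\[
D_{ij}=\frac{\Omega^{(1)}_{ij}\Omega^{(1)}_{0j}}{\Omega^{(1)}_{jj}}-\frac{\Omega^{(2)}_{ij}\Omega^{(2)}_{0j}}{\Omega^{(2)}_{jj}}\quad(i,j\in[p]),\qquad A=\{j:D_{jj}\ne0\}.
\]
We write $\diag(\cdot)$ for the vector of diagonal entries of a matrix.

\begin{theorem}[Linear recovery]\label{thm:linear}
In model \eqref{eq:linear}, fix all parameters except $\alpha^{(1)}\in\mathbb R^S$. Assume $J^{(2)}\subseteq J^{(1)}$, as holds when the environments share a graph.
\begin{enumerate}
\item[(i)] For $\alpha^{(1)}$ outside the zero set of a nonzero polynomial, $S\subseteq A$, and the indicator vector of $S$ is the unique solution of
\begin{equation}\label{eq:system}
D_{AA}\,z=\diag(D_{AA}).
\end{equation}
\item[(ii)] For such $\alpha^{(1)}$, put $\kappa=\min\{1,\sigma_{\min}(D_{AA}),\min_{j\in A}|D_{jj}|\}$. Suppose that the eigenvalues of both $\Omega^{(e)}$ lie in $[1/\Lambda,\Lambda]$, and let $\hat D$ be the plug-in estimate from $n$ independent observations per environment. There is a constant $K$, depending only on $\Lambda$, such that the following holds whenever $t>0$ and
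\[
\epsilon_n:=K\sqrt{(p+t)/n}\le\kappa/10.
\]
With probability at least $1-4e^{-t}$, solving \eqref{eq:system} for $\hat D$ on $\hat A=\{j:|\hat D_{jj}|>\epsilon_n\}$ and rounding at $1/2$ returns $S$.
\end{enumerate}
\end{theorem}

The procedure takes $O(np^2+p^3)$ operations and needs no condition that the $\alpha_k^{(e)}$ dominate the $\zeta_k^{(e)}$. Here one generic number per spurious predictor suffices, in place of the generic function in Theorem~\ref{thm:exact}. We do not prove a uniform lower bound on $\kappa$.

\subsection{Hardness of the exceptional parameters}

\begin{proposition}\label{prop:hard}
Given two rational precision matrices with eigenvalues in $[0.4,1.6]$, it is NP-hard to decide whether the corresponding centered Gaussian laws satisfy \eqref{eq:linear} for some $S$. This holds even on instances in which every such representation has $J^{(2)}=\emptyset$ and $\alpha_k^{(1)}=2\alpha_k^{(2)}\ne0$ for all $k\in S$.
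\end{proposition}

A proposed set $S$ can be checked in polynomial time, so finding one when it exists is also hard. The barrier found in \cite{limits} thus persists for conditionally independent spurious predictors, even when every spurious coefficient doubles. By Theorem~\ref{thm:linear}, almost every perturbation of $\alpha^{(1)}$ in these same models lets \eqref{eq:system} recover $S$ from the population moments.

\section{Discussion}\label{sec:discussion}

Conditional independence among spurious predictors puts the invariant set among the solutions of a linear equation, and generic heterogeneity lets a convex program single it out. In this sense the heterogeneity that \cite{beir} regards as a statistical resource is also a computational one.

The results have limits. We use invariance of the whole conditional law of the response, and every spurious predictor must be perturbed. A block whose mechanism does not change can be moved into $I$, so \texttt{LOIR} does not separate such stable effects from causes. Theorem~\ref{thm:lower} concerns regression queries and does not cover every use of raw samples. We report no numerical experiments.

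Two questions seem the most useful to settle next. The first is whether a guarantee like Theorem~\ref{thm:stable} holds for perturbations with few degrees of freedom. The second is whether a large block can be handled when its dependence is simple, for example a tree or a few latent factors.

\clearpage
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Proposition~\ref{prop:identity}}

Fix an environment and omit its superscript. Put $\ell_B=p(y\mid x_I,x_B)/g(y\mid x_I)$, which is bounded above and away from zero. Bayes' rule gives $Q_B(dx_B\mid y,x_I)=\ell_B\,P(dx_B\mid x_I)$, and the last measure does not depend on $y$. Substituting in \eqref{eq:model}, we obtain, as functions of $y$,
\[
p(y\mid x)\propto g\prod_{B'\in\cB}\ell_{B'},\qquad p(y\mid x_{-B})\propto g\prod_{B'\ne B}\ell_{B'}.
\]
After taking logarithms, $\cC$ removes the normalizing factors. Hence
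\[
\cC\log p(y\mid x)-\sum_{B\in\cB}\big\{\cC\log p(y\mid x)-\cC\log p(y\mid x_{-B})\big\}=\cC\log g.
\]
This holds $\nu$-almost everywhere in both environments, with the same right side. Subtracting gives \eqref{eq:identity}. \qed

\medskip
We record two facts for later use. First, if $r\ge r_0$, then $z^*_U=\one\{U\in\cB\}$ satisfies $R(z^*)=0$ and $m_j(z^*)=\one\{j\in S\}$. Second, let $z\ge0$ with $\max_jm_j(z)\le1$, so that $\sum_Uz_U\le p$. Put $w_\emptyset=1-\sum_Uz_U$, and $w_U=z_U$ for $1\le|U|\le r$. Then
\begin{equation}\label{eq:w}
R(z)=\sum_{|U|\le r}w_UF_U,\qquad\sum_{U\not\ni k}w_U=1-m_k(z),\qquad\|w\|_1\le2p.
\end{equation}

\subsection{The effect of a tilt}

Let $P^h$ be the tilted law of environment 1, with expectation $\E^h$ and contrasts $F_U^h$. The base law is $P^0$. Put $\tilde u=\cC u$. For a bounded function $v$ of $x_k$, let
\[
K_k^hv=\E^h[v(x_k)\mid x_{-k},y],
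\]
and let $\partial_{k,v}$ denote the derivative as $h_k$ moves in the direction $v$. The next lemma separates the direct effect of $h_k$ from an indirect effect that passes through the averaging operator $K_k^h$.

\begin{lemma}\label{lem:tilt}
For every $U\subseteq[p]$,
\[
F_U^h=F_U^0+\tilde u(y)\sum_{k\in S\setminus U}h_k(x_k)+\cC\eta_U^h,
\]
where $h\mapsto\eta_U^h\in L^\infty(\nu)$ is continuous in the supremum norm and real analytic along every line. Moreover, for $k\in S$,
\begin{equation}\label{eq:derivative}
\partial_{k,v}\eta_U^h=u(y)\,\E^h\Big[\one\{k\in U\}K_k^hv-\E^h[K_k^hv\mid y,x_I]\ \Big|\ x_{-U},y\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $Z^h=\E^0[\exp\{u\sum_{k\in S}h_k\}\mid y,x_I]$. Then $dP^h/dP^0=W:=\exp\{u\sum_{k\in S}h_k\}/Z^h$. The conditional density of $y$ given $x_{-U}$ is therefore multiplied by $\E^0[W\mid x_{-U},y]$, up to a factor free of $y$. The terms with $k\notin U$ come out of this expectation. This gives the decomposition, with
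\[
\eta_U^h=\log\E^0[W_U\mid x_{-U},y],\qquad W_U=\exp\Big\{u\sum_{k\in S\cap U}h_k\Big\}\Big/Z^h.
\]
In the Banach algebra $L^\infty(\nu)$, conditional expectations are bounded linear maps and the exponential is analytic. So are the reciprocal and the logarithm at positive functions bounded away from zero. Continuity and analyticity follow.

Since $W/W_U$ is a function of $(x_{-U},y)$, differentiation gives
\[
\partial_{k,v}\eta_U^h=\E^h[\partial_{k,v}\log W_U\mid x_{-U},y],\qquad\partial_{k,v}\log W_U=u\big(\one\{k\in U\}v-\E^h[v\mid y,x_I]\big).
\]
The pair $(y,x_I)$ is a function of $(x_{-k},y)$, and so is $(x_{-U},y)$ when $k\in U$. The tower property now gives \eqref{eq:derivative}.
\end{proof}

Because $Z^h$ does not depend on $x_k$, we also have
\begin{equation}\label{eq:conditional}
P^h(dx_k\mid x_{-k},y)\le e^{2\|h_k\|_\infty}P^0(dx_k\mid x_{-k},y).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

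Let $\mathcal H=C([0,1])^S$, and define $T_h:\mathbb R^{2^p}\to L^2(\nu)$ by $T_hw=\sum_Uw_UF_U^h$. Let $d$ be the largest rank of $T_h$ over $\mathcal H$, and let $\mathcal G$ be the set of $h$ at which it is attained. We show that $\mathcal G$ has probability one and that \eqref{eq:rigid} holds on $\mathcal G$. The use of a point of maximal rank is familiar from work on locally linearly dependent operators \cite{bresar}.

\paragraph{Step 1: $\mathcal G$ has probability one.}
Let $\varphi(h)$ be the sum of the $d\times d$ principal minors of the Gram matrix of $(F_U^h)_U$, with $\varphi=1$ if $d=0$. Then $\mathcal G=\{\varphi>0\}$. By Lemma~\ref{lem:tilt}, $\mathcal G$ is open and $\varphi$ is real analytic on every line.

Let $\pi$ be the law of $h$. We use two facts about a centered Gaussian measure on a separable Banach space \cite[Theorems 2.4.5 and 3.6.1]{bogachev}. Its translates by elements of its Cameron--Martin space are equivalent to it, and its support is the closure of that space. We may therefore choose Cameron--Martin elements $f_1,f_2,\dots$ that are dense in $\mathcal H$. As $\mathcal G$ is open and nonempty, its complement is the union of the Borel sets
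\[
\mathcal N_i=\{h\notin\mathcal G:h+f_i\in\mathcal G\}.
\]
If a line in direction $f_i$ meets $\mathcal N_i$, then $\varphi$ is not identically zero on it. The line thus meets $\mathcal N_i$ in at most countably many points. By Fubini's theorem, $\int\pi(\mathcal N_i-tf_i)\,dt=0$. Hence some translate $\mathcal N_i-tf_i$ is null, and so is $\mathcal N_i$.

\paragraph{Step 2: derivatives stay in the range.}
Fix $h\in\mathcal G$, a vector $w$ with $T_hw=0$, and $k\in S$. We claim that $\partial_{k,v}T_hw$ lies in the range of $T_h$ for every $v\in C([0,1])$.

Choose $w^1,\dots,w^d$ whose images span that range, and let $h_t$ be $h$ with $h_k$ replaced by $h_k+tv$. As $t\to0$,
\[
\big(T_{h_t}w^1,\dots,T_{h_t}w^d,\ t^{-1}T_{h_t}w\big)\longrightarrow\big(T_hw^1,\dots,T_hw^d,\ \partial_{k,v}T_hw\big).
\]
If the claim failed, the limiting vectors would be linearly independent. Then $T_{h_t}$ would have rank at least $d+1$ for small $t\ne0$, which contradicts the definition of $d$.

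\paragraph{Step 3: oscillating directions.}
Put $a_k=\sum_{U\not\ni k}w_U$. By Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:oscillate}
\partial_{k,v}T_hw=a_k\,\tilde u(y)v(x_k)+\cC\sum_Uw_U\,\partial_{k,v}\eta_U^h.
\end{equation}
Take $v_n(s)=\cos(ns)$. By Assumption~\ref{as:continuous}, \eqref{eq:conditional} and the Riemann--Lebesgue lemma, $K_k^hv_n\to0$ almost everywhere. These functions are bounded by one, so they tend to zero in $L^2(P^h)$, whose norm is equivalent to that of $L^2(\nu)$. By \eqref{eq:derivative}, the last term of \eqref{eq:oscillate} tends to zero in norm.

The law of $x_k$ under $\nu$ is absolutely continuous, because $\nu$ is equivalent to $P^0$. The Riemann--Lebesgue lemma therefore also shows that $\tilde uv_n\to0$ weakly in $L^2(\nu)$ and that $\|\tilde uv_n\|^2\to s_u^2/2$. So $\partial_{k,v_n}T_hw$ tends weakly to zero, while its norm tends to $|a_k|s_u/\sqrt2$. By Step 2 the sequence lies in a fixed finite-dimensional space, where weak and norm convergence agree. Thus $a_k=0$, which proves \eqref{eq:rigid}.

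\paragraph{Step 4: the consequences.}
If $V$ is invariant, apply \eqref{eq:rigid} to the relation $F_{[p]\setminus V}=0$. It gives $k\notin V$ for every $k\in S$, which is (i). If $z$ is feasible, then \eqref{eq:w} and \eqref{eq:rigid} give $m_k(z)=1$ on $S$, which is (ii). If $r\ge r_0$, then $z^*$ is feasible with objective value $|S|$. Every minimizer must therefore have $m_j=0$ on $I$, which is (iii). \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

In this proof $|U|\le r$, and $\E_\omega$ denotes expectation over the signs. Let $\omega_k(x_k)$ be the sign of the cell containing $x_k$. The function $\psi_k=\tilde u(y)\omega_k(x_k)/s_u$ has norm one. By Lemma~\ref{lem:tilt},
\begin{equation}\label{eq:split}
F_U^h=G_U+\lambda s_u\sum_{k\in S\setminus U}\psi_k+\Delta_U,
\end{equation}
where $G_U=F_U^0+\cC\E_\omega\eta_U^h$ is not random and $\Delta_U=\cC(\eta_U^h-\E_\omega\eta_U^h)$.

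\paragraph{Step 1: the remainders are small.}
Let $v$ be the indicator of a cell. Whenever $\|h_k\|_\infty\le1/2$, Assumption~\ref{as:cells} and \eqref{eq:conditional} give $0\le K_k^hv\le3L/M$. The integrand in \eqref{eq:derivative} is a difference of two numbers in this interval, so $|\partial_{k,v}\eta_U^h|\le3L/M$. Flipping one sign therefore changes $\eta_U^h(x,y)$ by at most $6\lambda L/M$.

By the Efron--Stein inequality, a function of independent variables with bounded differences $c_i$ has variance at most $\frac14\sum_ic_i^2$ \cite[Corollary 3.2]{blm}. There are at most $pM$ signs. Applying this at each $(x,y)$ and using that $\cC$ is a contraction, we get
\[
\E_\omega\|\Delta_U\|^2\le9p\lambda^2L^2/M.
\]
By Markov's inequality, $\max_U\|\Delta_U\|\le\delta_0$ except with probability $9\cdot10^4L^2p^4N_r/(Ms_u^2)$.

\paragraph{Step 2: the direct effects are nearly orthogonal.}
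Let $\one_{ki}$ be the indicator that $x_k$ lies in cell $i$. For $k\ne l$,
\[
\E_\omega\langle\psi_k,\psi_l\rangle^2=\sum_{i,i'}\langle\one_{ki},\one_{li'}\rangle^2\le L/M.
\]
Since $\nu=\nu_X\otimes\nu_Y$, we have $\|\tilde u\one_{ki}/s_u\|^2\le L/M$. For a fixed unit vector $f$, the Cauchy--Schwarz inequality then gives
\[
\E_\omega\langle\psi_k,f\rangle^2=\sum_i\langle\tilde u\one_{ki}/s_u,\,f\one_{ki}\rangle^2\le\frac LM\sum_i\|f\one_{ki}\|^2=\frac LM.
\]
Let $\Pi$ be the orthogonal projection onto the span of the $G_U$. It is not random and has rank at most $N_r$, so $\E_\omega\|\Pi\psi_k\|^2\le N_rL/M$. Except with probability $4p^2L/M+4pN_rL/M$, we thus have
\[
\sum_{k\ne l}\langle\psi_k,\psi_l\rangle^2\le\tfrac14,\qquad\sum_k\|\Pi\psi_k\|^2\le\tfrac14.
\]
On this event, for all $a\in\mathbb R^S$,
\begin{equation}\label{eq:frame}
\Big\|(1-\Pi)\sum_ka_k\psi_k\Big\|^2\ge\Big(1-\frac12-\frac14\Big)\|a\|_2^2=\frac14\|a\|_2^2.
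\end{equation}
Since $L\ge1\ge s_u$, the failure probabilities of Steps 1 and 2 add up to at most $\gamma$. We now assume that both events hold.

\paragraph{Step 3: rounding.}
Let $z$ be feasible, and put $a_k=1-m_k(z)\ge0$ for $k\in S$. Substitute \eqref{eq:split} into \eqref{eq:w} and apply $1-\Pi$. By \eqref{eq:frame},
\[
\|R(z)\|\ge\tfrac12\lambda s_u\|a\|_2-2p\delta_0.
\]
Also $\|\hat R(z)-R(z)\|\le2p\delta$ by \eqref{eq:w}, so feasibility gives $\|R(z)\|\le4p\delta_0$. Together these bounds yield
\[
\sum_{k\in S}\{1-m_k(z)\}\le\sqrt p\,\|a\|_2\le\frac{12p^{3/2}\delta_0}{\lambda s_u}=0.12.
\]
Hence $\hat I\subseteq I$. If $r\ge r_0$, then $\|\hat R(z^*)\|\le2p\delta$, so $z^*$ is feasible. A minimizer then has objective value at most $|S|$, and
\[
\sum_{j\in I}m_j(\hat z)\le\sum_{k\in S}\{1-m_k(\hat z)\}\le0.12.
\]
Hence $\hat I=I$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

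We build models in which the answer to every query other than $U=S$ carries no information about $S$. The construction uses the standard device of sharing a secret bit as a product of random signs \cite{benaloh}.

\paragraph{The construction.}
Draw $S$ uniformly among the sets of size $r$. Independently, draw uniform signs $\omega_{ji}$ for all $j\in[p]$ and $i\in[M]$. Predictor $j$ is
\[
x_j=\big(c_j,\ b_j,\ (s_{j,T})_{T\ni j}\big),
\]
where $c_j\in[M]$ is its cell, the other entries are signs, and $T$ ranges over the subsets of $[p]$ of size $p-r+1$. The tilted model is generated as follows, with fresh randomness at each step.

\begin{enumerate}
\item Draw $y$ uniformly from $\{\pm1\}$. Draw a sign $\phi$ that equals $y$ with probability $1/(1+e^{-8p})$.
\item Given $y$, draw the $c_j$ independently. They are uniform in environment 2. In environment 1, $\Pr(c_j=i\mid y)\propto\exp(\lambda y\omega_{ji})$.
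\item Draw a sign $\chi$ from a law depending only on $(\phi,c_I)$ and the environment, specified below.
\item For each $T$, draw $(s_{j,T})_{j\in T}$ uniformly subject to $\prod_{j\in T}s_{j,T}=\phi$. Draw $(b_j)_{j\in[p]}$ uniformly subject to $\prod_{j\in I}b_j=\chi$.
\end{enumerate}

To specify step 3, fix the environment and $c_I$. Put $\mu=\E[y\mid c_I]$, $\mu_\pm=\E[y\mid\phi=\pm1,c_I]$ and $\rho=\tanh(2p)$. Each $c_j$ changes the log-odds of $y$ by at most $4\lambda\le2$, and $\phi$ changes them by $\pm8p$. Therefore $|\mu|\le\tanh p$ and
\[
\mu_-<-\rho<\mu<\rho<\mu_+.
\]
Consider the two-step martingale that starts at $\mu$, moves to $\{-\rho,\rho\}$, and then moves to $\{\mu_-,\mu_+\}$. All its transition probabilities are positive. A law on two given points is determined by its mean, so the sign of the final value has the law of $\phi$ given $c_I$. Draw $\chi$ from the conditional law of the sign of the middle value, given that the final value has sign $\phi$. In both environments,
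\begin{equation}\label{eq:chi}
\E[y\mid\chi,c_I]=\E[\mu_\phi\mid\chi,c_I]=\rho\chi.
\end{equation}

\paragraph{The assumptions hold.}
A proper part of a group of shares is uniform and independent of the secret. No set $T$ is contained in $I$, so $x_I$ carries only $(c_I,\chi)$ and independent noise. By \eqref{eq:chi}, $I$ is invariant. Thus \eqref{eq:model} holds with the single block $S$.

Define the base model in the same way, except that $c_S$ is uniform and independent of everything else in environment 1 too. It depends only on $S$ and on the signs with $j\in I$. Its grid tilt by the signs with $j\in S$ is the model above. Let $\nu$ be uniform on the pairs $(x,y)$ for which the products $\prod_{j\in T}s_{j,T}$ agree for all $T$. This finite set does not depend on $S$ or $\omega$, and it is the support of every law constructed. Hence Assumption~\ref{as:overlap} holds, and so does Assumption~\ref{as:cells} with $L=1$.

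\paragraph{The answers.}
Let $V=[p]\setminus U$ with $U\ne S$. If $|V|\le p-r$, then $V$ contains neither $I$ nor any $T$. Hence
\[
p^{(e)}(y\mid x_V)=p^{(e)}(y\mid c_V).
\]
If $|V|>p-r$, then $x_V$ determines $\phi$. It reveals $\chi$ only if $V\supseteq I$, and then $\chi$ adds nothing about $y$ to $(\phi,c_V)$. Hence
\[
p^{(e)}(y\mid x_V)=p^{(e)}(y\mid\phi,c_V).
\]
Both right sides are defined for every $V$ of the relevant size, and they depend on $\omega$ but not on $S$.

Run the algorithm with these functions as the answers to all its queries. The at most $Q$ queried sets and the complement of the output are independent of $S$. Unless $S$ is one of the queried sets, the real run coincides with this run. Success therefore requires $S$ to be one of at most $Q+1$ sets chosen independently of it. This has probability at most $(Q+1)/\binom pr$. The bound holds on average over the base models, so it holds for at least one of them. \qed

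\subsection{Proof of Theorem~\ref{thm:linear}}

\paragraph{Part (i).}
Fix an environment. Let $\mathbf e_0,\dots,\mathbf e_p$ be the coordinate vectors, and pad vectors and matrices indexed by $I$ with zeros. With $q_k=\mathbf e_k-\alpha_k\mathbf e_0-\zeta_k$, the Gaussian density gives
\[
\Omega=\Gamma^{-1}+\sigma_y^{-2}(\mathbf e_0-\beta)(\mathbf e_0-\beta)^T+\sum_{k\in S}\sigma_k^{-2}q_kq_k^T.
\]
For $k\in S$, column $k$ of $\Omega$ is $q_k/\sigma_k^2$, and $\Omega_{0k}/\Omega_{kk}=-\alpha_k$. Therefore
\begin{equation}\label{eq:schur}
\Omega_{\cdot0}-\sum_{k\in S}\Omega_{\cdot k}\frac{\Omega_{0k}}{\Omega_{kk}}=\frac{\mathbf e_0-\beta}{\sigma_y^2}.
\end{equation}
The right side is the same in both environments. Since $D_{ii}=\Omega^{(1)}_{0i}-\Omega^{(2)}_{0i}$, subtraction gives $D\one_S=\diag(D)$, where $\one_S$ is the indicator vector of $S$.

The entries $\Omega_{ij}$ with $i,j\ge1$ do not involve $\alpha$. The entries that link $y$ to the predictors are
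\[
\Omega_{0k}=-\frac{\alpha_k}{\sigma_k^2}\quad(k\in S),\qquad\Omega_{0j}=-\frac{\beta_j}{\sigma_y^2}+\sum_{k\in S}\frac{\alpha_k\zeta_{kj}}{\sigma_k^2}\quad(j\in I).
\]
Put $A_0=S\cup J^{(1)}$. If $j\notin A_0$, then also $j\notin J^{(2)}$, so $D_{jj}=0$. If $j\in A_0$, then $\Omega_{0j}^{(1)}$ is an affine function of $\alpha^{(1)}$ with a nonzero linear part $l_j$. Hence $D_{jj}$ is a nonzero polynomial in $\alpha^{(1)}$.

Each column of $D_{A_0A_0}$ is affine in $\alpha^{(1)}$. The homogeneous part of degree $|A_0|$ of its determinant is
\[
\det\big(\Omega^{(1)}_{A_0A_0}\big)\prod_{j\in A_0}\frac{l_j(\alpha^{(1)})}{\Omega^{(1)}_{jj}},
\]
which is nonzero because $\Omega^{(1)}\succ0$. Thus $\det(D_{A_0A_0})\prod_{j\in A_0}D_{jj}$ is a nonzero polynomial. Off its zero set, $A=A_0\supseteq S$ and $D_{AA}$ is invertible. Restricting $D\one_S=\diag(D)$ to $A$ proves (i).

\paragraph{Part (ii).}
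The sample covariance of $n$ Gaussian vectors in dimension $p+1$, with $n\ge2(p+t)$, satisfies
\[
\|\hat\Sigma-\Sigma\|_{\rm op}\le K_0\|\Sigma\|_{\rm op}\sqrt{(p+t)/n}
\]
with probability at least $1-2e^{-t}$, for an absolute constant $K_0$ \cite[Theorem 4.6.1]{vershynin}. Assume this in both environments. If $K$ is large, then $\epsilon_n\le1/10$ ensures that the sample covariances have eigenvalues in $[1/(2\Lambda),2\Lambda]$.

On such matrices, $\Sigma\mapsto\Omega$ is bounded and Lipschitz in operator norm. The vectors $(\Omega_{0j})_j$ and $c=(\Omega_{0j}/\Omega_{jj})_j$ are then bounded and Lipschitz in Euclidean norm, because each $\Omega_{jj}\ge1/(2\Lambda)$. All constants depend only on $\Lambda$. Each environment contributes the matrix $(\Omega_{ij}c_j)_{ij}$ to $D$, and the vector $(\sum_{k\in S}\Omega_{ik}c_k)_i$ to $D\one_S$. For large enough $K$, it follows that
\[
\max\big\{\|\hat D-D\|_{\rm op},\ \|\diag(\hat D-D)\|_2,\ \|(\hat D-D)\one_S\|_2\big\}\le\epsilon_n.
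\]
Hence $\hat A=A$ and $\sigma_{\min}(\hat D_{AA})\ge\kappa-\epsilon_n$. The solution $\hat z$, padded with zeros, satisfies
\[
\|\hat z-\one_S\|_2\le\frac{2\epsilon_n}{\kappa-\epsilon_n}\le\frac29,
\]
so rounding is exact. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

For $S\subseteq[p]$, let $\theta^{(e)}(S)$ be the left side of \eqref{eq:schur}. Two centered Gaussian laws satisfy \eqref{eq:linear} with spurious set $S$ if and only if both $\Omega^{(e)}_{SS}$ are diagonal and $\theta^{(1)}(S)=\theta^{(2)}(S)$. Indeed, the first condition says that the entries of $x_S$ are independent given the other variables. Under it, $\theta^{(e)}(S)$ is the $y$-column of the precision matrix of $(y,x_{-S})$, padded with zeros. That column determines, and is determined by, the law of $y$ given $x_{-S}$.

We reduce from \textsc{Exact Cover}, which is NP-complete \cite{karp}. Given sets $E_1,\dots,E_m\subseteq[q]$, it asks whether some of them partition $[q]$. Take $p=2m+q$ predictors, indexed by $a_l,b_l$ for $l\in[m]$ and $v_i$ for $i\in[q]$. Put $\delta=1/(10p)$. The two precision matrices are symmetric and agree with the identity except in the entries
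\begin{align*}
&\Omega^{(2)}_{0a_l}=\Omega^{(2)}_{0b_l}=\delta,\\
&\Omega^{(1)}_{0a_l}=\Omega^{(1)}_{0b_l}=2\delta,\qquad\Omega^{(1)}_{a_lb_l}=\tfrac12,\qquad\Omega^{(1)}_{00}=1+3m\delta^2,\\
&\Omega^{(1)}_{0v_i}=2\delta^2,\qquad\Omega^{(1)}_{a_lv_i}=\delta\,\one\{i\in E_l\}.
\end{align*}
By Gershgorin's theorem, their eigenvalues lie in $[0.4,1.6]$.

Suppose that $S$ satisfies both conditions. The first prevents $S$ from containing both $a_l$ and $b_l$. If it contained neither, entry $b_l$ of $\theta^{(1)}-\theta^{(2)}$ would equal $\delta$. So $S$ contains exactly one member of each pair. Entry $0$ of $\theta^{(1)}-\theta^{(2)}$ then equals $-4\delta^4\,|\{i:v_i\in S\}|$, so $S$ contains no $v_i$.

Conversely, let $S$ consist of exactly one member of each pair. Then both $\Omega^{(e)}_{SS}$ are diagonal, and entries $0$, $a_l$ and $b_l$ of $\theta^{(1)}-\theta^{(2)}$ vanish. Entry $v_i$ equals
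\[
2\delta^2\big(1-|\{l:a_l\in S,\ i\in E_l\}|\big).
\]
Thus $S$ is a valid spurious set exactly when $\{E_l:a_l\in S\}$ is an exact cover. For every such $S$ and every $k\in S$, we have $\alpha_k^{(1)}=-2\delta$, $\alpha_k^{(2)}=-\delta$ and $\zeta_k^{(2)}=0$. \qed

\end{document}
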